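# Tempered Distances in $L_p$: Application to the Truncation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave function of a metric is again a metric. When the original metric is that of $L_p$, does the new one embed back into $L_p$? The answer is always yes for $p=1$ and $p=2$. For $1<p<2$, Mendel and Naor left the question open, already for the truncation $\min\{\|x-y\|_p,1\}$. We settle it, also for the t-self of tempered calculus, which is a smooth truncation when $t>1$. For $1<p<2$, a concave transform $\omega$ embeds back if and only if $(\omega(r)/r)^p$ is within constant factors of a convex function of $\log r$, and we determine the optimal distortion up to factors depending only on $p$. The obstruction is a new inequality relating three scales. In particular, the truncation of $L_p$ does not embed into $L_p$, and that of $\ell_p^n$ has distortion $\Theta((\log n/\log\log n)^{1/p})$. For $p>2$, we show that no embedding of a concave transform improves on the identity map.

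## 1 Introduction

Capping a distance is a basic step in multiscale embeddings, dimension reduction and the construction of cones. The step is most useful when the capped space stays in the class one started from.

Call $\omega:[0,\infty)\to[0,\infty)$ a *gauge* if it is continuous, concave, not identically zero, and $\omega(0)=0$. Let $c_p(\mathcal X,\rho)$ be the least bi-Lipschitz distortion of a metric space into a space $L_p(\mu)$. With $d$ the norm distance of $L_p=L_p[0,1]$, put
$$c_p(\omega):=c_p(L_p,\omega\circ d).$$
For $p\in\{1,2\}$, this quantity is bounded by a universal constant. For $p>2$, it is infinite when $\omega(r)=\min\{r,1\}$. The range $1<p<2$ was left open by Mendel and Naor [10, 12].

We take a smooth form of truncation, and its notation, from the tempered calculus of Nock, Amid, Nielsen, Soen and Warmuth [15]. They replace addition by $a\oplus_t b:=a+b+(1-t)ab$, which turns an integral $z$ into
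$$\mathrm{lift}_t(z):=\log_t\exp z=\frac{e^{(1-t)z}-1}{1-t}.$$
They then tune the properties of a dissimilarity by varying $t$, and call the resulting space its *t-self*. For $t>1$, the t-self is a smooth truncation at height $1/(t-1)$.

**The first contribution** is a family of embeddings. For $1<p<2$, an integral of t-selves of $d^p$ over *all* parameters above a threshold is realized in $L_p$. These integrals generate every gauge for which $(\omega(r)/r)^p$ is convex in $\log r$.

**The second contribution** is the converse. An inequality for $L_p$-valued maps shows that, up to constants, no other gauge embeds.

**The third contribution** completes the picture with the exact value of $c_p(\omega)$ for $p>2$.

**The main application** is a negative answer to the truncation problem, with matching upper and lower bounds in terms of dimension and of separation.

Proofs not given on the spot are in the Appendix.

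## 2 Related work

Schoenberg described the transforms of Hilbert space that embed back isometrically [16]. Mendel and Naor embedded the truncations of $L_2$ [10] and of $L_1$ [12] with constant distortion. General gauges follow, because a gauge is comparable to a sum of truncations [6, 12].

For $1<p<2$, they used stable random variables [5] to embed the truncation at height $1$ of any $(1/\Phi)$-separated subset of $L_p$ with distortion $O((\log\Phi)^{1/p})$ [10]. Bartal and Gottlieb use related maps for dimension reduction over a bounded range of scales [3]. We know of no earlier unbounded lower bound in this range of $p$. Negative type inequalities cannot give one, since $\mathrm{lift}_2\circ d^p$ is of negative type. Our basic embedding is a variant of the one in [10], and our passage from a maximum to a sum adapts a device of interpolation theory [6].

For $p>2$, the failure of truncation follows from the Mazur map and a theorem of Aharoni, Maurey and Mityagin [1]. We use the same ingredients. A manuscript of Eskenazis and Naor on embeddings into $L_p$ has been announced [8]. We have not seen it, and it may overlap with our result for $p>2$, notably on snowflakes.

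Splitting a function on a torus into a local average and a remainder is familiar from metric cotype [11] and metric $X_p$ inequalities [13]. Our count of large increments by a maximal function follows an argument used by Nguyen for Sobolev spaces [14]. We also use the $L_p$-boundedness of the first Hoeffding projection, due to Bourgain [4], and include its short proof.

## 3 Tempered sums and the embeddings they generate

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $p$. In this Section, $1<p<2$.

**Definition 1.** For a gauge $\omega$, let $\Omega(z):=\omega(z^{1/p})^p$. The *profile* of $\omega$ is $g(u):=e^{-u}\Omega(e^u)$, $u\in\mathbb R$. With $\breve g$ the greatest convex minorant of $g$, the *convexity defect* of $\omega$ is
$$\kappa_p(\omega):=\sup_u\frac{g(u)}{\breve g(u)}=\sup_{u\in\mathbb R,\ a,b>0}\frac{(a+b)\,g(u)}{b\,g(u-a)+a\,g(u+b)}\in[1,\infty].\tag{1}$$

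Since $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing,
$$g(u)\text{ is positive and nonincreasing, and }e^ug(u)\text{ is nondecreasing.}\tag{2}$$
We write $\omega'(0)$ and $\omega'(\infty)$ for the limits of $\omega(r)/r$ at $0$ and $\infty$.

We need two properties of the lift. First, $\mathrm{lift}_t(a+b)=\mathrm{lift}_t(a)\oplus_t\mathrm{lift}_t(b)$. Second, for $t>1$ and $z\ge0$,
$$\tfrac12\min\{z,\tfrac1{t-1}\}\le\mathrm{lift}_t(z)\le\min\{z,\tfrac1{t-1}\}.\tag{3}$$

Tempered sums enter through independence. Let $\sigma\in\mathbb R^n$ have i.i.d. symmetric coordinates with characteristic function $e^{-\varphi}$, where $\varphi\ge0$. Then
$$1-\mathbb E\cos\langle\sigma,x\rangle=\mathrm{lift}_2(\varphi(x_1))\oplus_2\cdots\oplus_2\mathrm{lift}_2(\varphi(x_n))=\mathrm{lift}_2\Big(\sum_i\varphi(x_i)\Big).\tag{4}$$

**Lemma 2.** For every such $\varphi$ and every $\tau_0>0$, there is a map $F:\mathbb R^n\to L_p(\mu)$ with
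$$\|F(x)-F(y)\|_p^p\asymp\int_{\tau_0}^\infty\mathrm{lift}_2\Big(\sum_i\varphi\big(\tau^{1/p}(x_i-y_i)\big)\Big)\frac{d\tau}{\tau^2}.$$

(Proof in Appendix, Section II.1.) Take the stable law $\varphi(s)=|s|^p$, and write $\tau_0=e^{-v}$ and $z=\|x-y\|_p^p=e^u$. Since $\mathrm{lift}_2(\tau z)=\tau\,\mathrm{lift}_{1+\tau}(z)$, (3) gives
$$\|F(x)-F(y)\|_p^p\asymp\int_{1+\tau_0}^\infty\mathrm{lift}_t(z)\,\frac{dt}{t-1}\asymp z\,k(v-u),\qquad k(s):=\begin{cases}e^s,&s\le0,\\1+s,&s\ge0.\end{cases}\tag{5}$$

Call *block* a positive constant function, or a function $u\mapsto\beta k(v-u)$ with $\beta>0$. Constant blocks are the profiles of multiples of the identity, and (5) realizes the others. Every block is convex, and blocks can serve as supporting lines of a convex profile. This leads to the following bound.

**Theorem 3.** For $1<p<2$ and every gauge $\omega$, we have $c_p(\omega)^p\lesssim\kappa_p(\omega)$.

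(Proof in Appendix, Section II.2.)

## 4 A three-scale inequality and the optimal distortion

We now show that the convexity produced by integrating over $t$ cannot be avoided.

Fix integers $n,J\ge1$ and $M\ge2$, and let $X$ be uniform on $\mathbb T:=(\mathbb Z/M\mathbb Z)^n$. A *step* is a random vector $Z=\varepsilon\lambda e_I\in\mathbb Z^n$. Here $\varepsilon,\lambda,I$ are independent, $\varepsilon$ is a uniform sign, $I$ is uniform on $\{1,\dots,n\}$, and
$$\Pr[\lambda=2^l]=\gamma\,2^{-pl},\qquad l=0,\dots,J-1.$$
The normalizing constant $\gamma$ lies in $[1/2,1]$. We have
$$\mathbb E\lambda^p=\gamma J,\qquad\Pr[\lambda^p>y]\le1/y\quad(y>0).\tag{6}$$
The moment grows with $J$ while the tail bound does not. The lower bound exploits this gap.

Let $S_m:=Z_1+\dots+Z_m$ be a sum of independent steps. For a random vector $V$ independent of $X$, write
$$\mathcal E_f(V):=\mathbb E\|f(X+V)-f(X)\|_p^p.$$

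**Theorem 4.** Let $1<p<2$. For every $f:\mathbb T\to L_p(\mu)$, every even $m\ge2$ and every $N\ge m$,
$$\frac{\mathcal E_f(S_m)}m\lesssim\Big(1+\log\frac Nm\Big)\mathcal E_f(e_I)+\frac{\mathcal E_f(S_N)+\mathcal E_f(S_{N+1})}N.$$

(Proof in Appendix, Section II.3.) The constant does not depend on $J$. The proof needs $p>1$ for maximal and martingale inequalities, and $p<2$ to sum the small increments.

**Theorem 5.** For $1<p<2$ and every gauge $\omega$,
$$c_p(\omega)\asymp\kappa_p(\omega)^{1/p}.$$

(Proof in Appendix, Section II.4.) For instance, a snowflake $r^\theta$ with $0<\theta<1$ has the convex profile $e^{-(1-\theta)u}$, in agreement with the known fact that it embeds. Above $p=2$ the situation is more rigid.

**Theorem 6.** For $2<p<\infty$ and every gauge $\omega$,
$$c_p(\omega)=\omega'(0)/\omega'(\infty)\in[1,\infty].$$

(Proof in Appendix, Section II.5.) The right-hand side is the distortion of the identity map. It is infinite for every snowflake.

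## 5 The t-self of $L_p$ and the truncation problem

**Corollary 7.** Let $1<p<2$. If $\omega'(\infty)=0$ and $c_p(\omega)<\infty$, then
$$\liminf_{r\to0}\frac{\omega(r)}{r\,(\log(1/r))^{1/p}}>0.$$

*Proof.* By Theorem 5, the convex function $\breve g$ is positive. It tends to $0$ at $+\infty$, so it has a supporting line of negative slope. This line lies below $g$, hence $\liminf_{u\to-\infty}g(u)/|u|>0$. ∎

So $L_p$ does not embed back into $L_p$ under any of the gauges
$$\min\{r,1\},\qquad\mathrm{lift}_t(r)\ \ (t>1),\qquad\log(1+r),\qquad\min\{r,\sqrt r\}.$$
The Euclidean cone over $L_p$ does not embed either, since its unit slice carries the gauge $2\sin(\min\{r,\pi\}/2)$. This contrasts with the cone over $L_1$ [12]. By (5), the exponent $1/p$ in Corollary 7 is optimal.

We can also say exactly how fast truncation fails.

**Theorem 8.** Let $1<p<2$ and $n,\Phi\ge16$. Then
$$c_p(\ell_p^n,\min\{d,1\})\asymp\Big(\frac{\log n}{\log\log n}\Big)^{1/p},\qquad\sup_{\mathcal X}c_p(\mathcal X,\min\{d,1\})\asymp\Big(\frac{\log\Phi}{\log\log\Phi}\Big)^{1/p},$$
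where $\mathcal X$ ranges over the subsets of $L_p$ whose distinct points are at distance at least $1/\Phi$.

(Proof in Appendix, Section II.6.) The second estimate shows that the bound of [10] can be improved by a factor $(\log\log\Phi)^{1/p}$ and no further. By (3) and scaling, the first estimate also holds for the t-self of $\ell_p^n$, uniformly in $t>1$.

## 6 Discussion and conclusion

The distortion $c_p(\omega)$ is now known for every gauge and every $1\le p<\infty$, up to constants depending on $p$. There are three regimes. For $p\in\{1,2\}$, each t-self with $t>1$ embeds. For $1<p<2$, no single one does, but the integrals (5) do, and together with the identity they generate all embeddable gauges. For $p>2$, only gauges comparable to a linear function embed.

Two questions remain. We have not optimized the constants as $p$ approaches $1$ or $2$. We also do not know the worst distortion of a truncated finite subset of $L_p$ as a function of its cardinality alone.

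# Appendix

Section I lists the classical results we use, and Section II contains the proofs. Auxiliary lemmas are labelled by letters.

## I Classical results

Let $1<p<\infty$.

**(F) Finite sets** [2, 9]. The distortion $c_p(\mathcal X,\rho)$ is the supremum of $c_p$ over finite subsets of $\mathcal X$. Every finite subset of $L_p$ is isometric to a subset of some $\ell_p^n$.

**(B) Burkholder's inequality** [7]. A finite real martingale difference sequence satisfies $\|\sum_jd_j\|_p\asymp\|(\sum_jd_j^2)^{1/2}\|_p$.

**(S) Stein's inequality** [17]. For a finite increasing or decreasing sequence of $\sigma$-fields $\mathcal G_j$ and arbitrary $\eta_j\in L_p$,
$$\Big\|\Big(\sum_j\mathbb E[\eta_j\mid\mathcal G_j]^2\Big)^{1/2}\Big\|_p\lesssim\Big\|\Big(\sum_j\eta_j^2\Big)^{1/2}\Big\|_p.$$

**(W) Dominated ergodic theorem** [18]. If $\vartheta$ preserves a probability measure, then $\|\sup_{s\ge1}\frac1s\sum_{j=0}^{s-1}|\phi|\circ\vartheta^j\|_p\lesssim\|\phi\|_p$.

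We place tori in $L_p$ as follows. The space $\ell_p^n(\mathbb C)$ is isometric to a subspace of $L_p$, because the Euclidean plane is. For $x\in(\mathbb R/M\mathbb Z)^n$, put $\iota(x):=\frac M{2\pi}(e^{2\pi\mathrm ix_j/M})_{j\le n}$. For $z\in\mathbb R^n$,
$$\|\iota(x+z)-\iota(x)\|_p=\frac M\pi\Big(\sum_j\Big|\sin\frac{\pi z_j}M\Big|^p\Big)^{1/p}.\tag{7}$$
This is independent of $x$, is at most $\|z\|_p$, and tends to $\|z\|_p$ as $M\to\infty$.

## II Proofs

### II.1 Proof of Lemma 2

For $a\in\mathbb R$, let $\theta_a\in L_p(\mathbb R)$ be the tent function $s\mapsto(1-|s-a|)_+$. Let $a<b$. The function $|\theta_a-\theta_b|$ is at most $\min\{b-a,1\}$, and its support has measure at most $4$. On $[a-\frac12,a]$ it is at least $\min\{b-a,\frac12\}$. Hence $\|\theta_a-\theta_b\|_p\asymp\min\{|a-b|,1\}$.

Define $F(x):=\tau_0^{-1/p}\,\theta_{\tau_0^{1/p}\langle\sigma,x\rangle}$, a function on the product of the probability space with $\mathbb R$. With $V:=\langle\sigma,x-y\rangle$,
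$$\|F(x)-F(y)\|_p^p\asymp\mathbb E\min\{|V|^p,1/\tau_0\}.$$
Since $p<2$, we have $\int_a^\infty(1-\cos s)s^{-1-p}ds\asymp\min\{1,a^{-p}\}$ for $a>0$. The substitution $s=\tau^{1/p}|V|$ therefore gives
$$\min\{|V|^p,1/\tau_0\}\asymp\int_{\tau_0}^\infty\big(1-\cos(\tau^{1/p}V)\big)\frac{d\tau}{\tau^2}.$$
Take expectations and apply (4). ∎

### II.2 Proof of Theorem 3

**Lemma A.** Let $U\subset\mathbb R$ be finite. Let $\mathcal B$ be a finite family of positive functions on $U$, any two of which have a monotone ratio, and let $G$ be their pointwise maximum. Then some subfamily has its sum between $G/2$ and $8G$.

*Proof.* Discard the functions that nowhere equal $G$. For each remaining $b$, the set $\{b\ge G/2\}=\bigcap_{b'}\{b/b'\ge1/2\}$ is an interval of $U$. Choose a minimal subfamily whose intervals cover $U$. Its sum is at least $G/2$.

Order these intervals by their left endpoints. By minimality, two intervals whose ranks differ by at least two are disjoint. Splitting by parity, it suffices to bound by $4G$ the sum of functions $b_1,b_2,\dots$ whose intervals are disjoint and in increasing order.

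Pick $u_j$ with $b_j(u_j)=G(u_j)$. The ratio $b_{j+1}/b_j$ is less than $1/2$ at $u_j$ and more than $2$ at $u_{j+1}$. Being monotone, it is less than $1/2$ for $u\le u_j$ and more than $2$ for $u\ge u_{j+1}$. At a fixed $u$, the terms with $u_j\ge u$ thus decrease geometrically in $j$, and those with $u_j<u$ increase geometrically. Each group sums to at most $2G(u)$. ∎

Assume $\kappa:=\kappa_p(\omega)<\infty$. We claim that for each $u_0$ there is a block $b\le g$ with $b(u_0)\ge g(u_0)/\kappa$.

Let $\Lambda$ be a supporting line of $\breve g$ at $u_0$, so that $\Lambda\le g$ and $\Lambda(u_0)\ge g(u_0)/\kappa$. Its slope is nonpositive by (2). If the slope is zero, take $b=\Lambda$. Otherwise write $\Lambda(u)=\beta(1+v-u)$ with $\beta>0$, and take $b(u)=\beta k(v-u)$. Then $b=\Lambda$ on $(-\infty,v]$. For $u>v$, (2) gives
$$\Lambda(u)\le b(u)=e^{v-u}\Lambda(v)\le e^{v-u}g(v)\le g(u).$$
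This proves the claim.

By (F), it suffices to embed a finite set $\mathcal X\subset\ell_p^n$. Let $U$ be the set of values $\log\|x-y\|_p^p$ for distinct $x,y\in\mathcal X$, and choose a block as above for each $u_0\in U$. Any two blocks have a monotone ratio, because $k$ is increasing and $\log k$ is concave. Lemma A yields blocks whose sum lies between $g/(2\kappa)$ and $8g$ on $U$.

Realize each of them by a multiple of the identity or of the map in (5). The $\ell_p$-direct sum $F$ of these maps satisfies
$$\kappa^{-1}\omega(\|x-y\|_p)^p\lesssim\|F(x)-F(y)\|_p^p\lesssim\omega(\|x-y\|_p)^p\qquad(x,y\in\mathcal X).\quad∎$$

### II.3 Proof of Theorem 4

Both sides are integrals against $\mu$, so we may assume that $f$ is real-valued. For $h:\mathbb T\to\mathbb R$, write
$$\Delta h(x,z):=h(x+z)-h(x),\qquad Q_m(h,x):=\mathbb E\Big(\sum_{j\le m}\Delta h(x,Z_j)^2\Big)^{p/2}.$$

**Lemma B.** For even $m$, we have $\mathcal E_h(S_m)\lesssim\mathbb E\,Q_m(h,X)$.

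*Proof.* Let $r=m/2$, $H=h(X+S_r)$ and $\mathcal F_j=\sigma(X,Z_1,\dots,Z_j)$. For $j\le r$, put $\eta_j=H-h(X+S_r-Z_j)$. The subtracted term does not depend on $Z_j$, so the martingale differences of $H$ are
$$d_j=\mathbb E[\eta_j\mid\mathcal F_j]-\mathbb E[\eta_j\mid\mathcal F_{j-1}].$$
By (B) and (S),
$$\mathbb E\big|H-\mathbb E[H\mid X]\big|^p\lesssim\mathbb E\Big(\sum_{j\le r}\eta_j^2\Big)^{p/2}=\mathbb E\,Q_r(h,X)\le\mathbb E\,Q_m(h,X).$$
The equality holds because $(X+S_r,-Z_1,\dots,-Z_r)$ has the law of $(X,Z_1,\dots,Z_r)$.

Let $S_r'$ be an independent copy of $S_r$. Then $h(X+S_r)-h(X+S_r')$ has the law of $\Delta h(X,S_m)$, and its $L_p$ norm is at most $2\|H-\mathbb E[H\mid X]\|_p$. ∎

**Lemma C.** There is $W_h:\mathbb T\to[0,\infty)$ with $\mathbb E\,W_h(X)\lesssim\mathcal E_h(e_I)$ such that
$$\Pr\big[|\Delta h(x,Z)|^p>y\big]\le W_h(x)/y\qquad\text{for all }x\in\mathbb T,\ y>0.$$

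*Proof.* Let $A_{i,\varepsilon}(x):=\sup_{s\ge1}|\Delta h(x,s\varepsilon e_i)|/s$, with $s$ an integer. Telescoping and (W), applied to translation by $\varepsilon e_i$, give $\mathbb E\,A_{i,\varepsilon}(X)^p\lesssim\mathcal E_h(e_i)$. Put $W_h:=\frac1{2n}\sum_{i,\varepsilon}A_{i,\varepsilon}^p$. Since $|\Delta h(x,Z)|\le\lambda A_{I,\varepsilon}(x)$, the tail bound follows from (6) after conditioning on $(I,\varepsilon)$. ∎

**Lemma D.** Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with $\Pr[|\xi|^p>y]\le W/y$ for all $y>0$. For every $T\ge0$ and $N\ge m$,
$$\frac1m\,\mathbb E\Big(\sum_{j\le m}\xi_j^2\Big)^{p/2}\lesssim W\Big(1+\log\frac Nm\Big)+\frac TN+\mathbb E\big[|\xi|^p;\ |\xi|^p>T\big].$$

*Proof.* We may assume $W>0$. Let $\zeta=|\xi|^p$. Then
$$\mathbb E[\xi^2;\ \zeta\le mW]\le\int_0^{mW}\frac2p\,y^{2/p-1}\frac Wy\,dy=\frac2{2-p}\cdot\frac{(mW)^{2/p}}m.$$
Use subadditivity of $s\mapsto s^{p/2}$ to separate the terms with $|\xi_j|^p>mW$, and Jensen's inequality on the others. This gives
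$$\frac1m\,\mathbb E\Big(\sum_{j\le m}\xi_j^2\Big)^{p/2}\lesssim W+\mathbb E[\zeta;\ \zeta>mW].$$
If $T\le mW$, we are done. Otherwise,
$$\mathbb E[\zeta;\ mW<\zeta\le T]\le mW\Pr[\zeta>mW]+\int_{mW}^T\frac Wy\,dy\le W+W\log\frac Nm+W\log\frac T{NW},$$
and the last term is at most $T/N$. ∎

Now split $f=\tilde f+h$, where $\tilde f(x):=\mathbb Ef(x+S_N)$. Jensen's inequality and translation invariance give
$$\mathcal E_{\tilde f}(e_I)\le\mathcal E_f(e_I),\qquad\mathcal E_h(e_I)\le2^p\mathcal E_f(e_I),\qquad\mathbb E|h(X)|^p\le\mathcal E_f(S_N).\tag{8}$$
We apply Lemma D to each part, at each point $x$, with a threshold $T$ that depends on $x$.

**The remainder $h$.** Take $\xi=\Delta h(x,Z)$ and $T=|2h(x)|^p$. Write $\Delta:=\Delta h(X,Z)$. The pair $(X,X+Z)$ is exchangeable, so
$$\mathbb E\big[|\Delta|^p;\ |\Delta|>2|h(X)|\big]=\mathbb E\big[|\Delta|^p;\ |\Delta|>2|h(X+Z)|\big].$$
On the event on the right, $\big||\Delta|-|h(X)|\big|<|\Delta|/2$, that is,
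$$\tfrac23|h(X)|<|\Delta|<2|h(X)|.$$
Conditioning on $X$ and using Lemma C bounds this expectation by $3^p\,\mathbb E\,W_h(X)$. Lemmas C and D and (8) now give
$$\frac{\mathbb E\,Q_m(h,X)}m\lesssim\Big(1+\log\frac Nm\Big)\mathcal E_f(e_I)+\frac{\mathcal E_f(S_N)}N.\tag{9}$$

**The average $\tilde f$.** Fix $x$. Put $\xi_j=\Delta\tilde f(x,Z_j)$, $W=W_{\tilde f}(x)$ and $Y=\Delta f(x,S_{N+1})$. Let $d_j$ be the martingale differences of $Y$ along $Z_1,\dots,Z_{N+1}$. Since $d_j$ depends only on $Z_1,\dots,Z_j$,
$$\mathbb E[d_j\mid Z_j,\dots,Z_{N+1}]=\mathbb E[Y\mid Z_j]-\mathbb EY=\xi_j-\mathbb E\xi_j.$$
Applying (S) to this decreasing filtration, and then (B), gives
$$\mathbb E\Big(\sum_j(\xi_j-\mathbb E\xi_j)^2\Big)^{p/2}\lesssim\mathbb E|Y|^p.$$
Because $p>1$, the tail bound of Lemma C also gives $|\mathbb E\xi_1|^p\lesssim W$. Hence
$$R:=\mathbb E\max_{j\le N}|\xi_j|^p\lesssim\mathbb E|Y|^p+W.$$

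Take $T=2R$. With probability at least $1/2$, all the $|\xi_j|^p$ with $j\le N$ are at most $T$. The events that $j$ is the only index exceeding $T$ are disjoint, so by independence
$$R\ge\frac N2\,\mathbb E\big[|\xi_1|^p;\ |\xi_1|^p>T\big].$$
The last two terms in Lemma D therefore total at most $4R/N$. Averaging over $x$ and using Lemma C and (8),
$$\frac{\mathbb E\,Q_m(\tilde f,X)}m\lesssim\Big(1+\log\frac Nm\Big)\mathcal E_f(e_I)+\frac{\mathcal E_f(S_{N+1})}N.\tag{10}$$

Finally, $\mathcal E_f(S_m)\le2^{p-1}(\mathcal E_h(S_m)+\mathcal E_{\tilde f}(S_m))$. Lemma B, (9) and (10) complete the proof. ∎

### II.4 Proof of Theorem 5

By Theorem 3, only the lower bound remains. Fix $u\in\mathbb R$ and integers $J,K\ge1$. Set
$$m=4^{J+3},\qquad n=2m^2,\qquad N=Km,\qquad\delta^p=\frac{e^u}{mJ},$$
and note that $\log(mJ)\le6J$. The test sets are $\mathcal X_M:=\delta\,\iota\big((\mathbb Z/M\mathbb Z)^n\big)\subset L_p$, for $M\ge2$.

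**Lemma E.** If every $(\mathcal X_M,\omega\circ d)$ embeds into an $L_p$ space with distortion at most $D$, then
$$g(u)\lesssim D^p\Big(\frac{1+\log K}J\,g(u-6J)+g(u+\log K)\Big).\tag{11}$$

*Proof.* Normalize the embedding $F$ of $\mathcal X_M$ so that $\omega(\|x-y\|_p)\le\|F(x)-F(y)\|_p\le D\,\omega(\|x-y\|_p)$. Let $f(x)=F(\delta\iota(x))$. We estimate the three terms of Theorem 4.

*Small scale.* By (7) and (2),
$$\mathcal E_f(e_I)\le D^p\Omega(\delta^p)\le D^p\delta^p\,g(u-6J).$$

*Large scale.* For independent uniform signs, $\mathbb E|\sum_j\varepsilon_ja_j|^p\le(\sum_ja_j^2)^{p/2}\le\sum_j|a_j|^p$. Applied in each coordinate, this gives $\mathbb E\|S_r\|_p^p\le rJ$ for every $r$. By (2), $\Omega(z)\le(1+z/z_*)\Omega(z_*)$ for all $z\ge0$ and $z_*>0$. Taking $z_*=\delta^pNJ=Ke^u$,
$$\mathcal E_f(S_N)+\mathcal E_f(S_{N+1})\le5D^p\delta^pNJ\,g(u+\log K).$$

*Middle scale.* The first $m$ steps use distinct coordinates with probability at least $1-m^2/(2n)=3/4$. The sum $\sum_{j\le m}\lambda_j^p$ has mean at least $mJ/2$ and variance at most $m4^J$. By Chebyshev's inequality, it is at least $mJ/4$ with probability at least $3/4$. Thus $\|S_m\|_p^p\ge mJ/4$ with probability at least $1/2$. As $S_m$ takes finitely many values, (7) gives
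$$\liminf_{M\to\infty}\mathcal E_f(S_m)\ge\tfrac12\Omega(e^u/4)\ge\tfrac18\delta^pmJ\,g(u).$$

Insert these estimates into Theorem 4 and divide by $\delta^pJ$. ∎

Suppose that $(L_p,\omega\circ d)$ embeds with distortion $D\ge1$, so that (11) holds for all $u,J,K$. For $a,b>0$, let
$$\chi:=\frac{b\,g(u-a)+a\,g(u+b)}{a+b}.$$
By (1), we must show that $g(u)\lesssim D^p\chi$. There are three cases.

- If $b\ge a/6$, then $\chi\ge g(u)/7$ by (2).
- If $b\le1$, then $\chi\ge g(u)/e$ by (2).
- Otherwise $1<b<a/6$. Take $J=\lfloor a/6\rfloor\ge a/12$ and $K=\lceil e^b\rceil$, so that $1+\log K\le3b$. The bracket in (11) is at most $36\frac ba\,g(u-a)+g(u+b)\le42\chi$. ∎

### II.5 Proof of Theorem 6

The identity map gives the upper bound. For the lower bound, let $F:L_p\to L_p(\mu)$ satisfy
$$\omega(\|x-y\|_p)\le\|F(x)-F(y)\|_p\le D\,\omega(\|x-y\|_p).$$
Fix $s>0$ and an integer $N\ge2$. In this proof $X$ is uniform on $(\mathbb R/M\mathbb Z)^n$, and the steps are $Z_j=\varepsilon_jse_{I_j}$. Put
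$$f=F\circ\iota,\qquad\tilde f(x)=\mathbb Ef(x+S_{N-1}),\qquad h=f-\tilde f.$$
With $R:=D\,\omega(Ns)$, we have, for all $n$ and $M$,
$$\|h(x)\|_p\le R,\qquad\|\Delta h(x,z)\|_p\le2\min\{R,\ D\,\omega(\|z\|_p)\}.\tag{12}$$

**The remainder is negligible.** Let $G=\operatorname{sign}(h)|h|^{p/2}$, which takes values in $L_2(\mu)$. For real $a$, write $a^*=\operatorname{sign}(a)|a|^{p/2}$. Then
$$|a-b|^p\lesssim|a^*-b^*|^2\lesssim|a-b|^2(|a|+|b|)^{p-2}.$$
Integrating and using Hölder's inequality,
$$\|\Delta h(x,z)\|_p^p\lesssim\|\Delta G(x,z)\|_2^2\lesssim R^{p-2}\|\Delta h(x,z)\|_p^2.\tag{13}$$
In particular $G$ is continuous. By Parseval's identity, there are weights $w_\nu\ge0$, indexed by $\nu\in\frac{2\pi}M\mathbb Z^n$, such that
$$\psi(z):=\mathbb E\|\Delta G(X,z)\|_2^2=\sum_\nu w_\nu\big(1-\cos\langle\nu,z\rangle\big).$$
Let $\Gamma\in\mathbb R^n$ have i.i.d. centered Gaussian coordinates of variance $2s^2/n$. By (3) and (4),
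$$\frac1n\sum_i(1-\cos2s\nu_i)\le2\min\Big\{1,\frac{s^2\|\nu\|_2^2}n\Big\}\le4\,\mathrm{lift}_2\Big(\frac{s^2\|\nu\|_2^2}n\Big)=4\,\mathbb E\big(1-\cos\langle\nu,\Gamma\rangle\big).$$
Hence $\mathbb E\psi(2se_I)\le4\,\mathbb E\psi(\Gamma)$. With (12) and (13), this gives
$$\mathcal E_h(2se_I)\lesssim R^{p-2}\,\mathbb E\min\{R,\ D\,\omega(\|\Gamma\|_p)\}^2.$$
Since $p>2$, we have $\mathbb E\|\Gamma\|_p^p\asymp s^pn^{1-p/2}\to0$. So $\mathcal E_h(2se_I)\to0$ as $n\to\infty$, uniformly in $M$.

**The average grows.** Condition on $X$ and on the indices $I_j$. Let $Y=\Delta f(X,S_N)$ and $Y_j=\mathbb E_\varepsilon[\varepsilon_jY]$. Bessel's inequality and $p\ge2$ give, $\mu$-almost everywhere,
$$\sum_j|Y_j|^p\le\Big(\sum_jY_j^2\Big)^{p/2}\le(\mathbb E_\varepsilon Y^2)^{p/2}\le\mathbb E_\varepsilon|Y|^p.$$
The mean of $Y_j$ over the indices $I_i$ with $i\ne j$ is $\frac12\big(\tilde f(X+se_{I_j})-\tilde f(X-se_{I_j})\big)$. By Jensen's inequality, $N2^{-p}\mathcal E_{\tilde f}(2se_I)\le\mathcal E_f(S_N)$. Therefore
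$$\frac{N^{1/p}}2\Big(\mathcal E_f(2se_I)^{1/p}-\mathcal E_h(2se_I)^{1/p}\Big)\le D\,\big(\mathbb E\,\omega(\|S_N\|_p)^p\big)^{1/p}.$$

Let $M\to\infty$, using (7), and then let $n\to\infty$. The indices are distinct with probability tending to one, and $\|S_N\|_p\le Ns$ always. We obtain
$$\frac{\omega(2s)}{2s}\le D\,\frac{\omega(N^{1/p}s)}{N^{1/p}s}.$$
Letting $N\to\infty$ and then $s\to0$ gives $\omega'(0)\le D\,\omega'(\infty)$. ∎

### II.6 Proof of Theorem 8

The profile of the truncation is $g(u)=\min\{1,e^{-u}\}$.

**Lower bounds.** Lemma E with $u=0$ and $K=J$ gives
$$\sup_M\,c_p(\mathcal X_M,\min\{d,1\})^p\gtrsim\frac J{2+\log J}.$$
The sets $\mathcal X_M$ lie in a space that is $\sqrt2$-isomorphic to the real $\ell_p$ space of dimension $4\cdot16^{J+3}$. By (7), their distinct points are at distance at least $2\delta/\pi\ge e^{-6J}/2$.

For the first estimate, take the largest $J$ with $4\cdot16^{J+3}\le n$. For the second, take the largest $J$ with $2e^{6J}\le\Phi$. If no such $J\ge1$ exists, the claimed bound is of constant order and holds trivially.

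**Upper bound in terms of separation.** By (F), we may assume that $\mathcal X$ is a finite subset of a finite-dimensional $\ell_p$ space. Let $a=p\log\Phi$ and use (5) with $v=\log a$. Only values $u\ge-a$ occur.

On $[-a,0]$, the ratio $k(v-u)/g(u)$ equals $1+v-u$. On $[0,\infty)$, it equals $e^uk(v-u)$, which is nondecreasing from $1+v$ to $e^v=a$. The ratio therefore stays in $[1+\log a,\,2a]$, and the distortion is $\lesssim(a/\log a)^{1/p}$.

**Upper bound in terms of dimension.** Apply Lemma 2 with $\tau_0=1/\log n$ and
$$\varphi(s)=\int_0^B(1-\cos sr)\frac{dr}{r^{1+p}}\asymp|s|^p\min\{1,|Bs|^{2-p}\},\qquad B^p=2n^2.$$
By the Lévy–Khintchine formula, $e^{-\varphi}$ is the characteristic function of a symmetric law.

Fix $x\ne y$, and let $z=\|x-y\|_p^p$, $w=\tau z$ and $\Sigma=\sum_i\varphi(\tau^{1/p}(x_i-y_i))$. Each $\tau|x_i-y_i|^p$ is at most $w$, so
$$\Sigma\lesssim w\min\{1,(B^pw)^{2/p-1}\}.$$
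Since $|s|^p\min\{1,|Bs|^{2-p}\}\ge|s|^p-B^{-p}$, we also have
$$\Sigma\gtrsim w-nB^{-p}\ge w/2\qquad\text{whenever }w\ge1/n.$$
The integral in Lemma 2 equals
$$\mathcal I=z\int_{\tau_0z}^\infty\mathrm{lift}_2(\Sigma)\,\frac{dw}{w^2}.$$

Since $\mathrm{lift}_2\le1$, we have $\mathcal I\le1/\tau_0=\log n$. Splitting the range at $B^{-p}$ and at $1$, the upper bound on $\Sigma$ gives $\mathcal I\lesssim z\log n$.

For the reverse estimate, note that $1/n\le\tau_0\le1$. If $z\le1$, then
$$\mathcal I\gtrsim z\int_{\tau_0}^\infty\min\{w,1\}\frac{dw}{w^2}=z(1+\log\log n).$$
If $z\ge1$, then
$$\mathcal I\gtrsim\int_{\tau_0}^\infty\min\{\tau z,1\}\frac{d\tau}{\tau^2}\ge1+\log\log n.$$
Altogether,
$$\min\{z,1\}\log\log n\lesssim\|F(x)-F(y)\|_p^p\lesssim\min\{z,1\}\log n,$$
which is the required bound on the distortion. ∎
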